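# Optimal Online Tag Suppression for Markov Tag Streams, and the Value of Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract**

A user can hinder profiling by withholding a fraction of their tags. The optimal way of doing so is known when privacy is the entropy of the histogram of published tags. We study the entropy of the whole published sequence, for tags that form a known, stationary, irreducible Markov chain on $n$ categories. For every such chain and every suppression rate, we show that the optimal online trade-off is the value of a concave program in $n^2$ variables, and that it is attained by remembering a single tag. We then give a necessary and sufficient condition for knowledge of future tags to be useless. Closed forms for the entire trade-off, with and without lookahead, are obtained for a family containing all memoryless sources, and for symmetric binary chains. Finally, maximum privacy costs an online user at most $n+1$ times the suppression required with unlimited lookahead. This factor is exact for $n=2$, and cannot be lowered below $n$ for any $n$.

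*Keywords:* Privacy, tag suppression, entropy rate, Markov chains

## 1. Introduction

Tags give meaning to resources on the Web, but they also record the interests of whoever submits them. Tag suppression is a defense that requires no trusted party, since the user simply refrains from publishing some tags.

Parra-Arnau, Rebollo-Monedero, Forné, Muñoz and Esparza [1] found the optimal suppression strategy for a profile given by a distribution $q$ on $n$ categories. Their main result [1, Theorem 5.4] says that, at suppression rate $\sigma$, the apparent distribution of largest entropy is $s_j^*=\min\{q_j/(1-\sigma),\theta\}$, where the level $\theta$ normalizes $s^*$.

Tags, however, are published in sequence, and a histogram ignores their order. A user who cycles through the categories has a uniform histogram and is nevertheless perfectly predictable. In this paper we extend the theorem of [1] to tags with memory.

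### 1.1. Online vs. Offline Suppression

With memory, removing a tag makes its two neighbors adjacent, so its effect depends on the tag that follows. An *online* user must decide before seeing that tag. An *offline* user, for instance one who uploads a batch of bookmarks, may inspect the entire sequence first. We shall see that the two users achieve the same privacy for independent tags, but not in general.

### 1.2. Contribution and Plan of this Paper

Our results concern a known, stationary, irreducible Markov source, in the limit of long sequences.

- The main result, Theorem 5.5, determines the optimal online trade-off and an optimal strategy for every such source. Theorem 5.4 gives the online critical suppression explicitly.
- Theorem 5.7 decides, for each source and each positive rate, whether an offline strategy can do better.
- Theorem 5.8 solves both problems in closed form for a family of sources, and has [1, Theorem 5.4] as its memoryless case. Theorem 5.9 solves both for symmetric binary sources that tend to alternate, where the two answers differ. Proposition 5.10 solves the offline problem at low rates for almost every source.
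- Theorem 5.11 bounds the ratio of the online to the offline critical suppression by $n+1$, and shows that the best constant is at least $n$.

Section 2 reviews related work. Section 3 describes the model, and Sec. 4 formulates the trade-off. Section 5 contains the analysis, which Sec. 6 illustrates numerically. Section 7 concludes and states what remains open.

## 2. State of the Art

The solution in [1] was later extended to the Kullback-Leibler divergence from a population profile, and combined with forgery [2]. In the context of generative models, the same clipping rule was shown to minimize every $f$-divergence under a rejection budget [3]. These works optimize the distribution of a single symbol.

The closest work on profiles with memory is that of Rodríguez-Carrión et al. [4], who propose the entropy rate as a privacy metric for mobility traces and evaluate two perturbative mechanisms. We adopt their metric, and optimize over all suppression strategies. Ye et al. [5] redact a Markov source with a different aim, namely hiding its initial state.

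Several of our tools are borrowed. Maximizing entropy through a convex program in occupation measures is an established method for Markov decision processes [6], where the entropy is that of the full path of states. The description of stopping rules by occupation measures goes back to Rost [7] and Pitman [8]. Lovász and Winkler [9, 10] developed it for finite chains, including the local stopping rule and the expression of access times through hitting times. Lemma 5.3 applies their rule between consecutive publications, and the numbers $a_i$ in Theorem 5.4 are their access times. The use of time reversal in Theorem 5.11 is suggested by [10]. Comparisons between online and clairvoyant decisions are known as prophet inequalities [11].

To the best of our knowledge, the optimal trade-off for Markov sources and the comparison between online and offline suppression given here have not appeared before.

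## 3. A Model for Tag Suppression with Memory

### 3.1. User Profile

The categories of the user's tags form a stationary Markov chain $X_1,X_2,\dots$ on $\{1,\dots,n\}$, $n\ge2$, with irreducible transition matrix $P$ and stationary distribution $q$. The user knows $P$. We write $P_i$ for row $i$ of $P$, and $h=\sum_iq_i\mathrm H(P_i)$ for the entropy rate. The source is memoryless when $P_i=q$ for all $i$.

### 3.2. Adversarial Model

The user publishes a subsequence $Y$ of $X_1,\dots,X_N$, of length $|Y|$. The attacker observes the word $Y$, but not the positions of the suppressed tags. The attacker may know both $P$ and the strategy.

### 3.3. Privacy Metric

Privacy is the entropy per published tag, $\mathrm H(Y)/\mathrm E|Y|$. The numerator is the least expected logarithmic loss with which $Y$ can be predicted [12].

### 3.4. Architecture

The architecture of [1] needs little change to run our optimal online strategy. The suppression tuple becomes a matrix $R$, where $R_{ij}$ is the frequency with which a tag of category $j$ is suppressed while the last published category is $i$. The only state kept between decisions is that last category.

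## 4. Formulation of the Trade-Off between Privacy and Suppression

A *strategy of rate* $\sigma\in[0,1)$ specifies, for each $N$, a randomized choice of a subsequence $Y$ of $X_1,\dots,X_N$, with $\mathrm E|Y|/N\to1-\sigma$. It is *online* if the decision on $X_t$ depends only on $X_1,\dots,X_t$ and on randomness independent of the source. The *privacy-suppression functions* are

$$\mathcal P_{\rm on}(\sigma)=\sup_{\text{online}}\ \liminf_{N\to\infty}\frac{\mathrm H(Y)}{\mathrm E|Y|},\qquad \mathcal P_{\rm off}(\sigma)=\sup_{\text{all}}\ \liminf_{N\to\infty}\frac{\mathrm H(Y)}{\mathrm E|Y|},$$

where the suprema are over strategies of rate $\sigma$. With either subscript, $G(\sigma)=(1-\sigma)\mathcal P(\sigma)$ is the entropy per original tag. The *critical suppressions* $\sigma_{\rm on}$ and $\sigma_{\rm off}$ are the infima of the rates at which the respective functions equal $\ln n$.

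## 5. Optimal Tag Suppression with Memory

We first fix some notation. Distributions are row vectors, $u$ is the uniform one, $U$ is the matrix with all entries $1/n^2$, and $e^{ij}$ is a matrix unit. Inequalities between matrices are entrywise. The pair distribution of the source is $F^0=\operatorname{diag}(q)P$. We write $\#_{ij}(y)$ and $\#_{ijk}(y)$ for the numbers of occurrences of $ij$ and $ijk$ as consecutive letters of a word $y$.

For $F\ge0$ with row sums $f_i$, define the continuous, concave function

$$\Phi(F)=-\sum_{i,j}F_{ij}\ln\frac{F_{ij}}{f_i}=\inf_Q\Big(-\sum_{i,j}F_{ij}\ln Q_{ij}\Big),$$

where $Q$ ranges over positive stochastic matrices. For such $Q$, put

$$Q(y)=\prod_{i,j}Q_{ij}^{\#_{ij}(y)},\qquad \gamma_{ijk}(Q)=\frac{Q_{ij}Q_{jk}}{Q_{ik}},\qquad g_{ij}(Q)=\sum_kP_{jk}\ln\gamma_{ijk}(Q).$$

Note that $\gamma_{iik}(Q)=\gamma_{kii}(Q)=Q_{ii}$ and $g_{ii}(Q)=\ln Q_{ii}$.

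For a matrix $R$ with column sums $r=(r_1,\dots,r_n)$, let

$$F(R)=\operatorname{diag}(q-r)P-R(I-P)=F^0-\sum_{i,j,k}R_{ij}P_{jk}\,(e^{ij}+e^{jk}-e^{ik}).\tag{1}$$

The row sums and the column sums of $F(R)$ both equal $q-r$. We call $R$ *feasible* at rate $\sigma$ if $R\ge0$, $\sum R_{ij}=\sigma$ and $F(R)\ge0$.

Two elementary bounds will be used repeatedly. If $W$ is a positive function on words of length at most $N$, then

$$\mathrm H(Y)\le-\mathrm E\ln W(Y)+\ln\sum_yW(y),\tag{2}$$

$$\mathrm H(Y)\ge-\mathrm E\ln W(Y)\quad\text{if }\Pr(Y=y)\le W(y)\text{ for all }y.\tag{3}$$

### 5.1. Monotonicity, Concavity and Pair Frequencies

**Theorem 5.1.** *Both online and offline, $\mathcal P$ is nondecreasing and $G$ is concave.*

**Proof** Given a strategy of rate $\sigma<\sigma'$, apply it to the first $\lfloor N(1-\sigma')/(1-\sigma)\rfloor$ tags and suppress the rest. This gives rate $\sigma'$ with no loss of privacy. For concavity, choose between two strategies by an initial coin toss. Expected lengths are averaged, and the entropy is at least the average of the two entropies. □

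The next two lemmas provide the converse and the direct part of the online solution.

**Lemma 5.2** (Pair frequencies). *For a strategy of rate $\sigma$, let $F$ be a limit point of the matrices $(\mathrm E\,\#_{ij}(Y)/N)_{ij}$. Then $\liminf\mathrm H(Y)/N\le\Phi(F)$, and*

$$F=F^0-\sum_{i,j,k}d_{ijk}\,(e^{ij}+e^{jk}-e^{ik})\quad\text{for some }d\ge0\text{ with }\sum d_{ijk}=\sigma.\tag{4}$$

*If the strategy is online, then $F=F(R)$ for a feasible $R$.*

**Proof** Apply (2) with $W(y)=Q(y)$, whose sum is $nN+1$. Pass to the limit and take the infimum over $Q$. This proves the first claim.

Restoring $X_1$ and $X_N$ to $Y$ changes its counts by $O(1)$. Remove the other suppressed tags one at a time. Removing $j$ from between its current neighbors $i$ and $k$ subtracts $e^{ij}+e^{jk}-e^{ik}$ from the pair counts. Taking expectations, dividing by $N$ and passing to a subsequence gives (4).

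Suppose now that the strategy is online. Let $L_t$ be the last tag published at or before time $t$, or $1$ if there is none. Along a further subsequence, let $R_{ij}$ be the limit of

$$\frac1N\sum_t\Pr(L_{t-1}=i,\ X_t=j,\ X_t\text{ is suppressed}).$$

Then $\sum R_{ij}=\sigma$, category $i$ is published with frequency $q_i-r_i$, and the events $\{L_t=i,X_{t+1}=k\}$ have frequency $F_{ik}+R_{ik}$. Because the strategy is online,

$$\Pr(L_t=i,X_{t+1}=k)=\sum_j\Pr(L_t=i,X_t=j)\,P_{jk}.$$

The event $\{L_t=i,X_t=j\}$ occurs when $X_t=j$ is suppressed and $L_{t-1}=i$, or when $X_t=j=i$ is published. Averaging over $t$ gives $F_{ik}+R_{ik}=(RP)_{ik}+(q_i-r_i)P_{ik}$, which is (1). □

Substituting (4) into $\Phi(F)\le-\sum F_{ij}\ln Q_{ij}$ yields, for every positive stochastic $Q$,

$$G_{\rm off}(\sigma)\le-\sum_{i,j}F^0_{ij}\ln Q_{ij}+\sigma\max_{i,j,k}\ln\gamma_{ijk}(Q).\tag{5}$$

The lemma also shows that $\mathcal P_{\rm on}(0)=\mathcal P_{\rm off}(0)=h$.

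**Lemma 5.3** (One-tag rule). *Let $R$ be feasible at rate $\sigma$, with $F=F(R)>0$, and put $Q_{ij}=F_{ij}/f_i$. Publish $X_1$. Thereafter, when the last published tag is $i$ and the current tag is $j$, suppress it with probability $R_{ij}/(F_{ij}+R_{ij})$. Then the published tags form a Markov chain with matrix $Q$, the rate is $\sigma$, the pair frequencies converge to $F$, and $\mathrm H(Y)/N\to\Phi(F)$.*

**Proof** Suppose that $i$ has just been published, and let $\Delta$ be the diagonal matrix of the suppression probabilities then in force. Let $v_j$ be the expected number of tags of category $j$ examined up to and including the next publication. All entries of $\Delta$ are less than one, so $v$ is the unique solution of $v=P_i+v\Delta P$.

By (1), $F_i+R_i=f_iP_i+R_iP$, and hence $v=(F_i+R_i)/f_i$. The next published tag is therefore $j$ with probability $v_j(1-\Delta_{jj})=Q_{ij}$. The strong Markov property shows that the output is a Markov chain with matrix $Q$.

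Its stationary distribution is $f/(1-\sigma)$, under which the mean time between publications is $\sum(F_{ij}+R_{ij})/(1-\sigma)=1/(1-\sigma)$. The strong law and bounded convergence give $\mathrm E\,\#_{ij}(Y)/N\to F_{ij}$. Finally, $Y$ is a prefix of this chain, so $\Pr(Y=y)\le Q(y)$, and (2) and (3) give the entropy. □

### 5.2. Critical Suppression

Let $m(j,k)$ be the mean time that the source takes to reach $k$ from $j$, with $m(k,k)=0$. For a distribution $\nu$, write $m(\nu,k)=\sum_j\nu_jm(j,k)$. Conditioning on the first step, and recalling that the mean return time to $k$ is $1/q_k$, we have

$$m(j,k)-m(P_j,k)=1-\delta_{jk}/q_k.\tag{6}$$

**Theorem 5.4** (Critical suppression). *Let*

$$a_i=\max_k\,[m(P_i,k)-m(u,k)],\qquad \bar a=\frac1n\sum_ia_i.$$

*Then $\mathcal P_{\rm on}(\sigma)=\ln n$ if, and only if, $\sigma\ge\bar a/(1+\bar a)$. In particular, $\sigma_{\rm on}=\bar a/(1+\bar a)<1$.*

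**Proof** Let $F\ge0$ have equal row and column sums, and total $1-\sigma$. Then $\Phi(F)\le(1-\sigma)\ln n$. Equality requires every nonzero row to be constant. In that case the column sums, and hence the row sums, are all equal, so $F=(1-\sigma)U$. By compactness and Lemmas 5.2 and 5.3, $\mathcal P_{\rm on}(\sigma)=\ln n$ exactly when $F(R)=(1-\sigma)U$ for a feasible $R$.

Put $c=(1-\sigma)/n$ and $x_i=R_i/c$. The equation $F(R)=(1-\sigma)U$ implies

$$x_i(I-P)=P_i-u\quad\text{for all }i.\tag{7}$$

Conversely, suppose that (7) holds and $\sum R_{ij}=\sigma$. Summing (7) over $i$ shows that $r+(1-\sigma)u$ is invariant under $P$. It therefore equals $q$, and $F(R)=(1-\sigma)U$.

Each equation (7) is solvable, because $P$ is irreducible and the right-hand side sums to zero. By adding multiples of $q$, we may give the sum $s_i=\sum_kx_{ik}$ any value. Multiplying (7) by the column $m(\cdot,k)$ and using (6), we obtain

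$$x_{ik}=q_k\,[s_i-m(P_i,k)+m(u,k)].$$

Thus $x_i\ge0$ exactly when $s_i\ge a_i$, which also shows that $a_i\ge0$. The constraint $c\sum s_i=\sigma$ can consequently be met exactly when $\sigma/(1-\sigma)\ge\bar a$. □

For a memoryless source, $m(j,k)=1/q_k$ when $j\ne k$, and we recover the value $1-n\min_kq_k$ of [1].

### 5.3. Exact Online Solution and the Role of Lookahead

We can now state the main result. As in [1], the optimum is described by a single level $\theta$. The quantity kept below that level is now $e^{g_{ij}(Q)}$, which reduces to the apparent probability of $j$ when the output is memoryless.

**Theorem 5.5** (Optimal online suppression). *For every irreducible $P$ and every $\sigma\in(0,1)$,*

$$\mathcal P_{\rm on}(\sigma)=\frac1{1-\sigma}\max_{R\text{ feasible}}\Phi(F(R)).\tag{8}$$

*A feasible $R$ is a maximizer if, and only if, $F=F(R)>0$ and the matrix $Q_{ij}=F_{ij}/f_i$ satisfies, for some $\theta>0$,*

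$$g_{ij}(Q)\le\ln\theta\ \text{ for all }i,j,\quad\text{with equality whenever }R_{ij}>0.\tag{9}$$

*In that case the one-tag rule is optimal among all online strategies, and*

$$G_{\rm on}(\sigma)=-\sum_{i,j}F^0_{ij}\ln Q_{ij}+\sigma\ln\theta.\tag{10}$$

**Proof** First, some feasible $R^+$ has $F(R^+)>0$. For $\sigma\ge\sigma_{\rm on}$ this was shown in the proof of Theorem 5.4. For $0<\sigma<\sigma_{\rm on}$, multiply the solution at $\sigma_{\rm on}$ by $\sigma/\sigma_{\rm on}$, and use that (1) is affine.

The feasible set is compact, so a maximizer $R$ exists. Suppose that $F=F(R)$ has a zero entry. If a row of $F$ vanishes, so does the corresponding column, and hence in any case some nonzero row contains a zero. Replace $R$ by $(1-s)R+sR^+$. The contribution of that row to $\Phi$ grows by at least a positive multiple of $s\ln(1/s)$ as $s\to0$. By concavity, every other row loses at most $O(s)$. This contradicts maximality, so $F>0$. Lemmas 5.2 and 5.3 now give (8) and the optimality of the rule.

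Where $F>0$, we have $\partial\Phi/\partial F_{ij}=-\ln Q_{ij}$, and (1) gives

$$\frac{\partial\,\Phi(F(R))}{\partial R_{ij}}=g_{ij}(Q).\tag{11}$$

The constraints $F\ge0$ are inactive there. Hence (9) is the Karush-Kuhn-Tucker condition for maximizing a concave function on a simplex, which is necessary and sufficient [13]. Substituting (1) into $\Phi(F)=-\sum F_{ij}\ln Q_{ij}$ gives (10). □

The same proof covers the divergence from a population profile, the criterion of [2]. If that profile is a positive stochastic matrix $B$ and we replace $\mathrm H(Y)$ by $\mathrm H(Y)+\mathrm E\ln B(Y)$, then (8) holds with $\sum F_{ij}\ln B_{ij}$ added to $\Phi(F)$.

To compare with offline strategies, we need an operation that uses one tag of lookahead.

**Lemma 5.6** (Pattern thinning). *In the setting of Lemma 5.3, fix $i,j,k$ with $j\notin\{i,k\}$, and let $\gamma=\gamma_{ijk}(Q)$ and $\tau\in[0,1)$. In the output of the one-tag rule, delete the middle letter of each occurrence of $ijk$ independently with probability $\tau$. This raises the rate by $\delta=\tau\gamma F_{ik}$, and the entropy per original tag by at least*

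$$\psi(\tau)=F_{ik}\big[\tau\gamma\ln\gamma-(1+\tau\gamma)\ln(1+\tau\gamma)-\gamma(1-\tau)\ln(1-\tau)\big].\tag{12}$$

*As $\tau\to0$, $\psi(\tau)=\delta\ln\gamma+O(\delta^2)$.*

**Proof** Call the words before and after thinning $Z$ and $Y$. Since $j\notin\{i,k\}$, replacing one $ijk$ by $ik$ neither creates nor destroys any other occurrence of $ijk$ or $ik$. The words $z$ that can be thinned to $y$ are obtained by inserting $j$ into a subset of the occurrences of $ik$ in $y$. Each insertion multiplies $Q(\cdot)$ by $\gamma$. Therefore

$$\Pr(Y=y)\le\sum_zQ(z)\Pr(y\mid z)=Q(y)\,(1+\tau\gamma)^{\#_{ik}(y)}(1-\tau)^{\#_{ijk}(y)}=:W(y).\tag{13}$$

Each replacement of $ijk$ by $ik$ divides $W$ by $\theta_\tau=\gamma(1-\tau)/(1+\tau\gamma)$. By (3),

$$\mathrm H(Y)\ge-\mathrm E\ln W(Z)+\mathrm E(|Z|-|Y|)\ln\theta_\tau.\tag{14}$$

In $Z$, the patterns $ik$ and $ijk$ have frequencies $F_{ik}$ and $F_{ij}Q_{jk}=\gamma F_{ik}$. This gives $\delta$, and shows that the right-hand side of (14), divided by $N$, tends to $\Phi(F)+\psi(\tau)$. □

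**Theorem 5.7** (When lookahead helps). *Let $\sigma\in(0,1)$, and let $R,Q,\theta$ be optimal in Theorem 5.5. Then $\mathcal P_{\rm off}(\sigma)=\mathcal P_{\rm on}(\sigma)$ if, and only if,*

$$Q_{ij}Q_{jk}\le\theta\,Q_{ik}\quad\text{for all }i,j,k.\tag{15}$$

**Proof** If (15) holds, then (5) and (10) give $G_{\rm off}(\sigma)\le G_{\rm on}(\sigma)$.

Otherwise, $\gamma=\gamma_{ijk}(Q)>\theta$ for some triple. By (9), all diagonal entries of $Q$ are at most $\theta$, so $j\notin\{i,k\}$. For small $\delta>0$, Lemma 5.6 gives

$$G_{\rm off}(\sigma+\delta)\ge G_{\rm on}(\sigma)+\delta\ln\gamma-O(\delta^2).$$

By (9) and (11), the one-tag rule for $(1-\delta/\sigma)R$ gives

$$G_{\rm off}(\sigma-\delta)\ge G_{\rm on}(\sigma)-\delta\ln\theta-O(\delta^2).$$

Concavity now yields $G_{\rm off}(\sigma)\ge G_{\rm on}(\sigma)+\frac\delta2\ln(\gamma/\theta)-O(\delta^2)$, which exceeds $G_{\rm on}(\sigma)$ for small $\delta$. □

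### 5.4. Closed-Form Solutions

Consider first positive matrices with the following property:

$$\text{for all }i,j,\quad P_j=P_i\quad\text{or}\quad P_{ij}=\min_kP_{ik}.\tag{16}$$

This family contains all memoryless sources. It also contains users who repeat category $i$ with any probability $\varepsilon_i<1$, and otherwise choose uniformly. Let $S_{i,\ell}$ be the sum of the $\ell$ smallest entries of $P_i$.

**Theorem 5.8.** *Let $P>0$ satisfy (16). For $\theta\in[1/n,\max P_{ij}]$, define*

$$\lambda_i=\max_{0\le\ell<n}\frac{1-\ell\theta}{S_{i,n-\ell}},\qquad Q_{ij}=\min\{\lambda_iP_{ij},\theta\},\qquad \sigma=1-\sum_i\frac{q_i}{\lambda_i}.$$

*Then*

$$\mathcal P_{\rm on}(\sigma)=\mathcal P_{\rm off}(\sigma)=\frac1{1-\sigma}\sum_i\frac{q_i}{\lambda_i}\,\mathrm H(Q_i).$$

*As $\theta$ decreases, $\sigma$ covers the interval $[0,\,1-n\sum_iq_i\min_kP_{ik}]$, at whose right end the privacy is $\ln n$.*

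**Proof** We have $\sum_j\min\{\lambda P_{ij},\theta\}=\min_{0\le\ell\le n}(\lambda S_{i,n-\ell}+\ell\theta)$. Hence $\lambda_i$ is the least $\lambda$ for which this sum is one, and $1\le\lambda_i\le\theta/\min_kP_{ik}$. It is continuous in $\theta$, and equals $1$ at $\theta=\max P_{ij}$ and $1/(n\min_kP_{ik})$ at $\theta=1/n$. This gives the range of $\sigma$. The case $\sigma=0$ is trivial, so assume $\sigma>0$.

Let $f$ be the invariant vector of $Q$ with $\sum f_i\lambda_i=1$, and set

$$F_{ij}=f_iQ_{ij},\qquad R_{ij}=f_i(\lambda_iP_{ij}-Q_{ij})\ge0.$$

The upper bound on $\lambda_i$ shows that $R_{ij}=0$ when $P_{ij}$ is smallest in its row. By (16), $R_{ij}>0$ therefore implies $P_j=P_i$, as well as $Q_{ij}=\theta$. It follows that $R_iP=f_i(\lambda_i-1)P_i$, and so $F_i+R_i=f_iP_i+R_iP$. Summing over $i$ shows that the probability vector $f+r$ is invariant under $P$. Thus $f+r=q$ and $F=F(R)$.

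On a class $C$ of categories with equal rows, $\lambda_i$ and $Q_i$ are constant, and summing $f+r=q$ over $C$ gives $\sum_Cf_i\lambda_i=\sum_Cq_i$. Hence $R$ has the stated rate, and $\Phi(F)=\sum_i(q_i/\lambda_i)\mathrm H(Q_i)$.

If $P_j=P_i$, then $\gamma_{ijk}(Q)=Q_{ij}\le\theta$, with equality when $R_{ij}>0$. Otherwise $Q_{ij}\le Q_{ik}$, so $\gamma_{ijk}(Q)\le Q_{jk}\le\theta$. This verifies both (9) and (15). □

When $P_i=q$ for all $i$, we get $\lambda_i=1/(1-\sigma)$ and $Q_i=s^*$, which is the solution of [1, Theorem 5.4].

Consider next a binary source that switches category with probability $p$. Theorem 5.8 covers $0<p\le1/2$. For $p>1/2$ lookahead helps, and we can determine exactly how much. Let $h_2$ be the binary entropy function.

**Theorem 5.9.** *Let $n=2$ and $P_{12}=P_{21}=p\in(1/2,1)$. Then*

$$\mathcal P_{\rm on}(\sigma)=h_2\Big(\frac{p-2p\sigma}{1-\sigma}\Big)\quad\text{for }\sigma\le\sigma_{\rm on}=\frac{2p-1}{4p-1},$$

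$$\mathcal P_{\rm off}(\sigma)=h_2\Big(\frac{p-2\sigma}{1-\sigma}\Big)\quad\text{for }\sigma\le\sigma_{\rm off}=\frac{2p-1}{3}.$$

**Proof** By concavity, $\Phi(F)\le(1-\sigma)\,h_2\big((F_{12}+F_{21})/(1-\sigma)\big)$. Online, (1) gives

$$F_{12}+F_{21}=p-2p(R_{12}+R_{21})\ge p-2p\sigma.$$

Offline, (4) gives $F_{12}+F_{21}\ge p-2\sigma$. In the stated ranges the arguments of $h_2$ in the theorem are at least $1/2$, with equality only at the right ends. Both upper bounds follow. The online one is attained by $R_{12}=R_{21}=\sigma/2$.

For the offline bound, put $\tilde p=(p-2\sigma)/(1-\sigma)\in[1/2,p]$. We shall extract a Markov chain with switching probability exactly $\tilde p$, using only the deletions $121\to11$ and $212\to22$.

Give weight 1 to each switch and weight 2 to each repetition. These deletions replace two consecutive switches by one repetition, so they preserve weight. Cut the sequence of transitions after each repetition. A block is determined by its weight $w\ge2$. The weights are independent, with laws

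$$\alpha_w=(1-p)p^{w-2}\qquad\text{and}\qquad\beta_w=(1-\tilde p)\tilde p^{\,w-2}$$

for the source and the desired output, respectively. Our deletions can split a block into any sequence of blocks with the same total weight. It therefore suffices to group an i.i.d. sequence with law $\beta$ into consecutive groups whose sums are i.i.d. with law $\alpha$.

Let $A(z)=(1-p)z^2/(1-pz)$ and $B(z)=(1-\tilde p)z^2/(1-\tilde pz)$ be the generating functions. Then

$$B-A=\frac{(p-\tilde p)z^2(1-z)}{(1-pz)(1-\tilde pz)},\qquad 1-B=\frac{(1-z)(1+(1-\tilde p)z)}{1-\tilde pz}.$$

The coefficients of $(B-A)/(1-B)$ are thus

$$\mu_w=(p-\tilde p)\,\frac{p^{w-1}-(\tilde p-1)^{w-1}}{p+1-\tilde p},\qquad w\ge2.$$

They are nonnegative because $p\ge1-\tilde p$, and they satisfy $\alpha+\mu=\beta+\mu*\beta$.

Add independent variables with law $\beta$ and, on arriving at the sum $w$, stop with probability $\alpha_w/(\alpha_w+\mu_w)$. By the last identity and induction on $w$, the probability of arriving at $w$ is $\alpha_w+\mu_w$. So we stop at $w$ with probability $\alpha_w$, and in particular we stop almost surely. Restarting after each stop gives the required grouping.

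The strategy splits each source block of weight $w$ independently, according to the conditional law of a group given that its sum is $w$. To treat the last block, it simulates the source beyond time $N$. Then $Y$ is a prefix of a symmetric chain with switching probability $\tilde p$. The mean weights per transition of the source and the output are $2-p$ and $2-\tilde p$, so by the strong law $|Y|/N\to(2-p)/(2-\tilde p)=1-\sigma$. As in Lemma 5.3, the privacy is $h_2(\tilde p)$. □

### 5.5. Low-Suppression Case

**Proposition 5.10** (Low suppression). *Let $P>0$ and $\gamma=\max\gamma_{ijk}(P)$. Then*

$$\mathcal P_{\rm on}'(0)=h+\max_{i,j}\big[\ln P_{ij}+\mathrm D(P_j\,\|\,P_i)\big],\qquad\mathcal P_{\rm off}'(0)=h+\ln\gamma.$$

*Moreover, Lebesgue-almost every $P$ falls under one of the following two cases.*

i. *The maximum $\gamma$ is attained only by the triples $(i,i,k)$ and $(k,i,i)$, for a single $i$. Then $G_{\rm on}(\sigma)=G_{\rm off}(\sigma)=\Phi(F^0-\sigma e^{ii})$ for all sufficiently small $\sigma$.*

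ii. *The maximum is attained by a single triple $(i,j,k)$. Let $\gamma'$ be the largest value among the other triples. Then, for every $\tau\in[0,1)$ with $\gamma'(1+\tau\gamma)^3\le\gamma(1-\tau)^2$,*

$$G_{\rm off}(\tau q_iP_{ij}P_{jk})=h+\psi(\tau),$$

*where $\psi$ is given by (12) with $F=F^0$.*

**Proof** The online slope follows from (8) and from (11) at $R=0$, since $g_{ij}(P)=\ln P_{ij}+\mathrm D(P_j\|P_i)$. Offline, (5) with $Q=P$ gives $G_{\rm off}(\sigma)\le h+\sigma\ln\gamma$. This is attained to first order by $R=\sigma e^{ii}$ if $\gamma=P_{ii}$ for some $i$, and otherwise by Lemma 5.6 with $R=0$.

The quantities $P_{ii}$ and $\gamma_{ijk}(P)$, $j\notin\{i,k\}$, are pairwise distinct rational functions of a stochastic matrix. Ties between them thus occur on a null set, outside which (i) or (ii) applies.

In case (i), take $R=\sigma e^{ii}$, so that $F(R)=F^0-\sigma e^{ii}$, and put $\theta=Q_{ii}$. By continuity, (9) and (15) hold for small $\sigma$.

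In case (ii), uniqueness forces $j\notin\{i,k\}$, and Lemma 5.6 gives the lower bound. For the converse, take $W$ from (13) with $Q=P$. Deleting an interior letter of a word destroys at most two occurrences of $ik$ and creates at most one of $ijk$. Thus any interior deletion other than $ijk\to ik$ divides $W$ by at most $\gamma'(1+\tau\gamma)^2/(1-\tau)$, which is at most $\theta_\tau$ by hypothesis.

Furthermore, the words $z$ in (13) have length at most $2|y|$, so $\sum_{|y|\le N}W(y)\le2nN+1$. We may assume that a strategy publishes $X_1$ and $X_N$, since restoring them lowers the entropy by at most $\ln4$. Then (2) gives

$$\mathrm H(Y)\le-\mathrm E\ln W(X_1\cdots X_N)+(N-\mathrm E|Y|)\ln\theta_\tau+O(\ln N),$$

which matches (14). □

For a memoryless source, both slopes equal $\mathrm H(q)+\ln\max_jq_j$, as in [1, Proposition 5.5].

### 5.6. High-Privacy Case

Our last theorem bounds the suppression that lookahead can save in reaching maximum privacy.

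**Theorem 5.11.** *For every irreducible $P$,*

$$\sigma_{\rm off}\le\sigma_{\rm on}\le(n+1)\,\sigma_{\rm off}.$$

*For $n=2$ the constant $3$ is best possible. For $n\ge3$, the constant cannot be replaced by any number smaller than $n$.*

**Proof** The first inequality is trivial. For the second, we begin by bounding passage times. By (6) and the definition of $a_j$,

$$m(j,k)\le1+a_j+m(u,k)\quad\text{for all }j,k.\tag{17}$$

Sum this over $j\ne k$. The left-hand side becomes $n\,m(u,k)$, so $m(u,k)\le n(1+\bar a)-1-a_k$. Substituting back into (17), we obtain

$$m(j,k)\le n(1+\bar a)+a_j-a_k.\tag{18}$$

Let $z_i$ attain the maximum defining $a_i$, and put

$$\varphi_{ij}=m(j,z_i)-m(P_i,z_i)=m(j,z_i)-m(u,z_i)-a_i.$$

The first expression shows that $\sum F^0_{ij}\varphi_{ij}=0$, and the second that $\sum U_{ij}\varphi_{ij}=-\bar a$. The triangle inequality for passage times gives $\varphi_{ij}-\varphi_{ik}\le m(j,k)$, and (17) gives $\varphi_{jk}\le1+a_k-a_j$. Together with (18), these yield

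$$\varphi_{ij}+\varphi_{jk}-\varphi_{ik}\le n(1+\bar a)+1.$$

Suppose that $\mathcal P_{\rm off}(\sigma)=\ln n$. The nonnegative matrices of the form (4) make up a compact set. By Lemma 5.2 and the first paragraph of the proof of Theorem 5.4, this set contains $(1-\sigma)U$. Pairing (4) with $\varphi$, we get

$$(1-\sigma)\bar a=\sum d_{ijk}(\varphi_{ij}+\varphi_{jk}-\varphi_{ik})\le\sigma\,[n(1+\bar a)+1].$$

This rearranges to $\bar a/(1+\bar a)\le(n+1)\sigma$, and Theorem 5.4 proves the inequality.

For $n=2$, Theorem 5.9 gives $\sigma_{\rm on}/\sigma_{\rm off}=3/(4p-1)$, which tends to $3$ as $p\downarrow1/2$.

For $n\ge3$, let $P^*$ have all rows uniform except the first, where $P^*_{1j}=(1-\varepsilon)/n+\varepsilon\delta_{j2}$. Its stationary distribution $q$ is proportional to $(1,1+\varepsilon,1,\dots,1)$. For this chain, $a_i^*=0$ when $i\ne1$, and

$$a_1^*=\varepsilon\max_k[m^*(2,k)-m^*(u,k)]\le\varepsilon$$

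by (17). Now take as the source the time reversal $P_{ik}=q_kP^*_{ki}/q_i$. An offline user can read the tags backwards and apply the one-tag rule for $P^*$. Reversal preserves entropy, so $\sigma_{\rm off}\le\varepsilon/n$.

On the other hand, as $\varepsilon\to0$ we have $P_{ij}=1/n+O(\varepsilon)$ and $m(j,k)=n(1-\delta_{jk})+O(\varepsilon)$. Therefore

$$m(P_i,k)-m(u,k)=1-nP_{ik}+O(\varepsilon^2).$$

Since $nP_{i1}=1-\varepsilon$ for $i\ne2$, and $nP_{23}=1/(1+\varepsilon)$, every $a_i$ is at least $\varepsilon-O(\varepsilon^2)$. By Theorem 5.4, so is $\sigma_{\rm on}$. Letting $\varepsilon\to0$ completes the proof. □

## 6. Numerical Results

Take the histogram $q=(0.1,0.2,0.7)$ used in [1]. Suppose that the user repeats the previous category with probability $1/2$, and otherwise draws from $q$. The initial privacy is $h\simeq0.620$, whereas $\mathrm H(q)\simeq0.802$. Here $m(j,k)=2/q_k$ for $j\ne k$, so $(a_1,a_2,a_3)=(7/3,17/3,17/3)$ and $\sigma_{\rm on}=0.82$. The rate $0.70$ that flattens the histogram is thus not enough for maximum online privacy.

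For $\sigma\le0.35$, the matrix $R=\sigma e^{33}$ satisfies (9) and (15) with $\theta=(0.595-\sigma)/(0.7-\sigma)$. It is therefore optimal, even offline, to suppress only repetitions of the third category. At $\sigma=0.35$ this yields privacy $0.828$. Suppressing each tag of that category independently with probability $1/2$ produces the same histogram, but privacy $0.800$.

Consider now the symmetric binary source with $p=3/4$. Its histogram is already uniform, but $h\simeq0.562$. Theorem 5.9 gives $\mathcal P_{\rm on}(0.1)\simeq0.637$ and $\mathcal P_{\rm off}(0.1)\simeq0.668$. Maximum privacy requires suppressing $1/4$ of the tags online, and $1/6$ offline.

## 7. Concluding Remarks

The clipping solution of [1] is the memoryless case of a result that holds for every irreducible Markov source. The optimal online strategy remembers one tag, publishes a Markov chain, and is characterized by a single level $\theta$. That strategy remains optimal under unlimited lookahead exactly when the inequalities (15) hold. In all cases, lookahead reduces the critical suppression by a factor of at most $n+1$.

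Our analysis assumes a known first-order source and an attacker who does not observe timing. For a general source, the online solution is a finite concave program rather than a closed form. We have not determined the offline trade-off where (15) fails, except in the cases of Theorem 5.9 and Proposition 5.10. For $n\ge3$, the best constant in Theorem 5.11 lies in $[n,n+1]$, and its exact value remains open.
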